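# How Large Must a Provably Secure Global Model Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble federated learning certifies its predictions against malicious clients, but it deploys many global models in place of one. We ask whether a certified ensemble can be distilled into a small predictor without losing its certificate. We answer this question for high-dimensional Gaussian linear classification, allowing any training protocol and any architecture. With $n$ clients, $D$ parameters, and local noise level $\sigma\ge1$, certifying $m$ malicious clients takes a predictor of $\Theta\big(D(1+\sigma^2m^2/n)\big)$ bits. Security thus costs only a constant factor up to $\sqrt n/\sigma$ malicious clients, and the cost grows quadratically after that. When a constant fraction of the clients are malicious, we find the exact asymptotic trade-off between size, security, and certified accuracy. A compressed ensemble attains it. We also show that no method that deploys a single linear model has better certified accuracy than a constant predictor, even against one malicious client.

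## 1 Introduction

In federated learning, a server and many clients train a shared model while the data stay with the clients (McMahan et al. 2017). The usual result is one global model, which is then deployed on devices with limited memory.

Malicious clients can steer such a model towards a wrong label on an input of their choice. Byzantine-robust aggregation rules (Blanchard et al. 2017; Yin et al. 2018) limit how far the parameters move, but do not certify individual predictions. Cao, Jia, and Gong (2021) obtained such certificates by training global models on subsamples of the clients and letting the models vote. Their default experiments use 435 or 500 models. They showed that their certificate is tight for their ensemble, and noted that it is unknown whether Byzantine-robust methods have any certified accuracy.

This leaves open whether the deployed predictor has to be large at all. A server that has seen every client's model could try to merge, prune, or distill the ensemble. The difficulty is that malicious clients influence this step too.

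In this work, we determine how many bits a certified predictor needs in the standard Gaussian model of linear classification.

**Theory:** For any fixed target certified accuracy between $1/2$ and the Bayes accuracy, the smallest predictor has
$$\Theta\big(D\,(1+\sigma^2m^2/n)\big)\text{ bits.}$$
Here $\sigma^2$ is roughly the number of clients needed to learn one good model. If a fraction $\gamma$ of the clients are malicious and the predictor has $RnD$ bits, the best certified accuracy tends to
$$\max\left\{\frac12,\ \Phi\left(\beta-\frac{\sigma\,\Phi^{-1}(\frac12+\gamma)}{\sqrt{1-2^{-2R}}}\right)\right\},\tag{1}$$
where $\Phi$ is the standard normal distribution function and $\Phi(\beta)$ is the Bayes accuracy. The lower bounds on size hold even for a server that sees all the data and has unlimited computation.

**Algorithm:** We attain these bounds by quantizing each member of an ensemble coarsely and separately. The members are then encoded together in a way that never alters an honest one.

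**Evaluation:** We evaluate (1) numerically. One bit per parameter per client comes close to unlimited storage.

Our contributions are:

- **Theory:** Matching bounds on the size of a certified predictor, the exact trade-off (1), and the exact number of linear models that certification requires.
- **Algorithm:** A compressed ensemble that attains the size bounds.

The proofs are in the Supplemental Material.

## 2 Background and Problem Setup

**Learning task:** Let $\theta,\xi_1,\dots,\xi_n$ be independent $\mathcal N(0,I_D/D)$ vectors. A testing example has a uniform label $y\in\{\pm1\}$ and input
$$x=y\beta\theta+g,\qquad g\sim\mathcal N(0,I_D).$$
This is the Gaussian model used, for example, by Schmidt et al. (2018). Client $i$ holds the *local model* $w_i=\theta+\sigma\xi_i$, and $W=(w_1,\dots,w_n)$. FedAvg with the loss $|w-w_i|^2$ learns the average of the participating local models.

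This setup covers clients that each hold $n_0$ examples from the testing distribution. Then $w_i$ is the average of $yx/\beta$ over the client's examples, and $\sigma^2=D/(\beta^2n_0)$. The labels and the residuals $yx-\beta w_i$ are independent of $(\theta,W)$, so our impossibility results can treat them as part of the random seed. A malicious client can set $w_i$ to any value by translating its examples.

**Methods and their size:** A *method* maps $W$ and an independent random seed to a predictor $h_W:\mathbb R^D\to\{\pm1\}$. All maps are Borel. The method has *size* $B$ if, for each seed, it can output at most $2^B$ different predictors. Any predictor stored in $B$ bits qualifies, whatever its architecture. An interactive protocol defines a method when every client, malicious or not, follows the protocol on its data.

**Certified accuracy:** For $1\le m\le n$, define
$$\mathrm{CA}@m=\Pr\big[h_{W'}(x)=y\text{ for every }W'\text{ that differs from }W\text{ in at most }m\text{ clients}\big].$$
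The probability is over $\theta$, $W$, $(x,y)$, and the seed. This is the metric of Cao, Jia, and Gong (2021), with the true security level in place of a computed one. Our upper bounds on it therefore apply to every sound certification procedure.

The attack may depend on the seed, as it may for the determinized ensembles of Cao et al. (2022). We do not address weaker guarantees that rely on a secret seed. For instance, one model trained on a secret random subsample of $k$ clients escapes a fixed attack with probability at least $1-mk/n$.

## 3 Our Compressed Ensemble

Let $J(u)=\frac12\log_2\frac1{1-u^2}$. Our algorithm takes a subsample size $k$ and a fidelity $\kappa\in(0,1)$. We set
$$N=\lfloor n/k\rfloor,\qquad \alpha=\frac{\kappa}{\sqrt{1+\sigma^2/k}}.$$
It has a *plain* version and a *shared* version. The shared version requires $k=1$, $n>2m$, and $\zeta:=6\sigma/\sqrt{n-2m}<\alpha$.

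> **Algorithm 1: Compressed ensemble**
>
> *Fixed in advance:* $N$ disjoint subsamples of $k$ clients. For each subsample $j$, a codebook $\mathcal C_j$ of $2^{\lceil DJ(\kappa)\rceil}$ independent uniform unit vectors. A $(\sigma/\sqrt n)$-net of the unit sphere with at most $(1+2\sqrt n/\sigma)^D$ points.
>
> 1. Let $v_j$ be the average local model of subsample $j$.
> 2. Let $u_j\in\mathcal C_j$ maximize $\langle u_j,v_j\rangle$.
> 3. *Plain version:* store the index of each $u_j$.
> 4. *Shared version:* find a net point $\hat\theta$ and $n-m$ clients such that the matrix with columns $w_i-\hat\theta$ over these clients has operator norm at most $3\sigma$. If there is none, take any net point. Form the lists $\{u\in\mathcal C_j:\langle u,\hat\theta\rangle\ge\alpha-\zeta\}$, each truncated to twice its expected length. Store $\hat\theta$ and the position of each $u_j$ in its list. Discard $u_j$ if it is not listed.
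>
> *Prediction:* the majority of $\operatorname{sign}\langle u_j,x\rangle$ over the stored $u_j$.

Each client sends one vector, so every malicious behavior amounts to replacing $w_i$. In the shared version, the attacker can influence $\hat\theta$. This changes how an honest member is encoded, but it does not change the member.

**Theorem 1.** *Fix all parameters except $D$, and let $Z\sim\mathcal N(\beta,1)$. Both versions satisfy*
$$\liminf_{D\to\infty}\mathrm{CA}@m\ \ge\ \Pr\left[\mathrm{Bin}\Big(N,\ \Phi\big(\alpha Z/\sqrt{1-\alpha^2}\big)\Big)>\frac N2+m\right].$$
*The plain version has size $N\lceil DJ(\kappa)\rceil$. The shared version has size*
$$nD\big(J(\kappa)-J(\alpha-\zeta)\big)+D\log_2(1+2\sqrt n/\sigma)+o(D).$$

The codebooks do not depend on the data. Appendix A also shows that they can be made independent of $D$, at an arbitrarily small loss.

## 4 The Size of a Provably Secure Predictor

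**A bound for every method:** Our impossibility result rests on three observations.

First, a prediction certified against a set $T$ of clients is determined by the other clients. To those clients, the vectors $\xi_i$ with $i\in T$ are just random directions. So a certified prediction survives moving the *testing input* along any $m$ of the $\xi_i$.

Second, a small predictor responds to such a move only through a projection $P\xi_i$. On average, this projection has squared length at most about $1-2^{-2B/(nD)}$.

Third, $P\theta\approx\sigma^{-1}\sum_iP\xi_i$. The shift between the two classes is therefore a sum of $n$ short shifts. A short shift of a Gaussian can be realized by a long jump that occurs rarely. If at most $2m$ jumps occur, one input from each class can reach a common point with $m$ moves each. These two inputs cannot both be certified.

**Theorem 2.** *There is a polynomial $D_0$ such that the following holds for $\delta\in(0,1)$ and $D\ge D_0(n,\beta,1/\sigma,1/\delta)$. Consider any method of size $B$ and any $a\in[0,\beta]$. Put*
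$$\rho=\sqrt{1-2^{-2B/(nD)}},\qquad \lambda=n\big(2\Phi(a\rho/\sigma)-1\big).$$
*If $\lambda<2m$, then*
$$\mathrm{CA}@m\le\Phi(\beta-a)+\frac12\min\left\{\frac{\lambda}{2m},\ \frac{\sqrt\lambda+5a\sqrt n/\sigma}{2m-\lambda}\right\}+\delta.$$

**Tightness:** Theorems 1 and 2 match, which gives our main result.

**Theorem 3.**

*(a) Fix $\beta>0$ and $p\in(\frac12,\Phi(\beta))$. There are $c_0,C_0>0$, depending only on $\beta$ and $p$, with the following property. Suppose $1\le\sigma^2\le c_0n$ and $1\le m\le c_0n/\sigma$. For all large $D$, the least size of a method with $\mathrm{CA}@m\ge p$ lies between*
$$c_0D(1+\sigma^2m^2/n)\quad\text{and}\quad C_0D(1+\sigma^2m^2/n).$$

*(b) Fix $\beta,\sigma,R>0$ and $\gamma\in(0,\frac12)$. Let $A(n,D)$ be the supremum of $\mathrm{CA}@\lfloor\gamma n\rfloor$ over methods of size $RnD$. As $n\to\infty$, both $\liminf_DA(n,D)$ and $\limsup_DA(n,D)$ converge to (1).*

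The range of $m$ in part (a) is the whole feasible range up to a constant, since Theorem 2 forces $m=O(n/\sigma)$ at any size.

A majority vote needs at least $2m+1$ members, hence $\Omega(mD)$ bits if each member keeps a bit per parameter. For fixed $\sigma$ and $m=\sqrt n$, this exceeds the optimum by a factor of order $\sqrt n$. For $m=\Theta(n)$, no distillation improves on it by more than a constant factor.

**Counting models:** If we count linear models of unlimited precision instead of bits, $2m+1$ cannot be reduced.

**Theorem 4.** *Suppose a method's predictor depends on $x$ only through at most $2m$ linear forms, which may depend on $W$. Then $\mathrm{CA}@m\le\frac12+\delta$ once $D$ exceeds a polynomial in $n,\beta,1/\sigma,1/\delta$. With $2m+1$ linear forms and fixed $m,\beta,\sigma$, one can have $\mathrm{CA}@m\to\Phi(\beta)$ as $D\to\infty$ and then $n\to\infty$.*

A constant predictor has certified accuracy $1/2$. So on this task a single linear model is no better than a constant against one malicious client, whether it is trained with Krum, the median, or any other rule. The theorem also covers neural networks whose first layer has at most $2m$ units.

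## 5 Numerical Evaluation

Table 1 evaluates the limit (1). It reports no experiments on real data. Limited storage multiplies the margin lost to the attacker by $(1-2^{-2R})^{-1/2}$. This factor is only $1.15$ at $R=1$, but it grows like $R^{-1/2}$ as $R\to0$.

| Malicious fraction $\gamma$ | $R=0.01$ | $R=0.1$ | $R=1$ | $R\to\infty$ |
|---|---|---|---|---|
| 2% | 95.7 | 99.5 | 99.8 | 99.8 |
| 5% | 50.0 | 97.5 | 99.5 | 99.6 |
| 10% | 50.0 | 81.3 | 98.3 | 98.7 |

*Table 1: Optimal certified accuracy (%) for $\beta=\sigma=3$, with $R$ bits per parameter per client.*

## 6 Related Work

One line of work builds certified ensembles against malicious clients (Cao, Jia, and Gong 2021; Cao et al. 2022; Nakada et al. 2026) or poisoned examples (Levine and Feizi 2021). Our vote over disjoint subsamples comes from this line. Wang, Levine, and Feizi (2022) relate the tolerable amount of poisoning to sample complexity. To our knowledge, no earlier work bounds the number of bits in an arbitrary certified predictor.

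A second line studies whether one model can be secure, and is the closest to Theorem 4. Hanneke et al. (2022) learn a single halfspace with error $O(D^3\eta)$ under targeted poisoning of an $\eta$ fraction of realizable data. This is informative when $D$ is small. Hoang (2024) shows that in high dimension, poisoners can make any linear model stationary under the geometric median or the clipped mean. Theorem 4 concerns targeted attacks and covers all training rules. Bubeck and Sellke (2021) prove that robustness requires large models in a different sense, namely Lipschitz interpolation of noisy data.

A third line is distributed source coding. Algorithm 1 adapts the quantize-then-bin idea used for the Gaussian CEO problem (Oohama 1998), which has also been studied with Byzantine agents (Kosut and Tong 2009). There, the encoders are separate by assumption and the loss is squared error. Our encoder is centralized, and certification alone forces it to pay for each client. The spectral test in Step 4 is standard in robust mean estimation (Steinhardt, Charikar, and Valiant 2018). The case $R\to\infty$ of (1) reflects the minimax property of the median (Huber 1964).

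Among our tools, Lemma 1 uses the usual $\chi^2$ computation for Gaussian mixtures (Ingster and Suslina 2003). Lemma 3 is in the spirit of low-entropy measure decompositions (Eldan 2020). Lemma 4 chains maximal couplings in the manner of Marton (1986), but along directions that need not be orthogonal.

## 7 Conclusion

We determined how large a predictor must be to certify a given number of malicious clients in Gaussian linear classification, and showed that a compressed ensemble is optimal. The results concern high dimension: the polynomial $D_0$ has a large degree, and the construction is analyzed as $D\to\infty$. The trade-off in moderate dimension and for other learning tasks remains open.

# Supplemental Material

Write $\Xi=(\xi_1,\dots,\xi_n)$ and $H=(\theta,\Xi)\in\mathbb R^{D\times(n+1)}$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

## A Proof of Theorem 1

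Limits are taken as $D\to\infty$. We use the standard cap estimate: for a uniform unit vector $u$, a fixed unit vector $e$, and fixed $b\in(0,1)$,
$$\Pr(\langle u,e\rangle\ge b)=2^{-DJ(b)+o(D)}.\tag{2}$$

**The clean votes.** Write $u_j=\kappa_jv_j/|v_j|+\sqrt{1-\kappa_j^2}\,e_j$, where $e_j$ is a unit vector orthogonal to $v_j$. By (2) and the size of the codebook, $\kappa_j\to\kappa$ in probability. Given $H$, the $e_j$ are independent and uniform on the unit spheres of $v_j^\perp$, by rotation invariance. Also $H^\top H\to I$. Hence, in probability,
$$\langle u_j,\theta\rangle\to\alpha,\qquad\langle u_j,u_l\rangle\to\alpha^2\quad(j\ne l).\tag{3}$$
Since $yx=\beta\theta+yg$, the margins $y\langle u_j,x\rangle$ converge jointly in law to $\alpha Z+\sqrt{1-\alpha^2}Z_j$, with independent standard normal $Z_j$. So the probability that more than $N/2+m$ votes are correct tends to the stated expression.

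**Plain version.** An attack alters at most $m$ of the $u_j$. On the event above, more than $N/2$ correct votes remain. The size bound is immediate.

**Shared version.** It suffices to show that, with probability tending to one, no attack causes an honest member to be discarded.

For a fixed net point, the length of a list is binomial with mean
$$\bar L=2^{D(J(\kappa)-J(\alpha-\zeta))+o(D)},$$
which grows exponentially. The length exceeds $2\bar L$ with probability at most $e^{-\bar L/3}$. By a union bound over the net and by (3), the following *good event* has probability tending to one:

- no list is truncated, for any net point;
- $\|\Xi\|\le3/2$ and $\big||\theta|-1\big|\le\sigma/(2\sqrt n)$;
- $\langle u_j,\theta\rangle\ge\alpha-\sigma/\sqrt{n-2m}$ for all $j$.

This event involves only the clean data and the codebooks. Assume it, and consider any attack.

Some net point lies within $3\sigma/(2\sqrt n)$ of $\theta$. It passes the test in Step 4 with $n-m$ honest clients, so the chosen $\hat\theta$ also passes the test. The clients with which $\hat\theta$ passes include at least $n-2m$ honest ones. On their columns, $\hat\theta-\theta=\sigma\xi_i-(w_i-\hat\theta)$. Taking operator norms gives $\sqrt{n-2m}\,|\hat\theta-\theta|\le5\sigma$. Thus every honest $u_j$ has $\langle u_j,\hat\theta\rangle\ge\alpha-\zeta$ and is stored.

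There are at most $(1+2\sqrt n/\sigma)^D(2\bar L+1)^n$ possible outputs, which gives the size bound. ∎

**Codebooks that do not grow with $D$.** Cut the coordinates into blocks of length $d$, drop the remainder, and rescale by $\sqrt{D/d}$. The blocks are independent copies of the model in dimension $d$. Given $\epsilon>0$, for large $d$ we can fix codebooks such that the expected inner products in (3) are within $\epsilon$ of their limits and a block is good with probability at least $1-\epsilon$.

Quantize every block with these codebooks and concatenate the codewords of each member. By the law of large numbers, with probability tending to one, the normalized concatenations satisfy (3) up to $2\epsilon$, and at most a $2\epsilon$ fraction of the blocks are not good.

In the shared version, use one flag bit per member and block, and write unlisted codewords in full. Discard a member only if more than a $2\epsilon$ fraction of its codewords are unlisted. Then no honest member is discarded. Letting $\epsilon\to0$ and $d\to\infty$ recovers the accuracy and the size per coordinate in Theorem 1.

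## B Proof of Theorem 2

It suffices to prove the bound for each fixed seed. Let $\epsilon\in(0,\frac1{10})$ and $K\ge1$. In this appendix and Appendix D, "$D$ large" means that $D$ exceeds a fixed polynomial in $n,K,1/\epsilon,1/\sigma$. For $D$ large, the standard bound on Gaussian matrices gives $\Pr(\|H\|>1+\epsilon)\le\epsilon$.

For $f:\mathbb R^D\to[0,1]$, define its *smoothing* by $\tilde f(x)=\mathbb Ef(x+\epsilon g')$, where $g'\sim\mathcal N(0,I)$. This function is $(1/\epsilon)$-Lipschitz. For each label $y$, we use two smoothings that depend on $W$:

- $G_y$ is the smoothing of the indicator of $\{x:h_W(x)=y\}$. Thus $G_++G_-=1$.
- $U_y$ is the smoothing of the indicator that $x$ is labeled $y$ under every attack by at most $m$ clients.

Put $\tau=\sqrt{1-\epsilon^2}$. If each of $g_+$ and $g_-$ has law $\mathcal N(0,\tau^2I)$ given $H$, then
$$\mathrm{CA}@m=\tfrac12\,\mathbb E\big[U_+(g_++\beta\theta)+U_-(g_--\beta\theta)\big].\tag{4}$$
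We may couple $g_+$ and $g_-$ in any way, depending on $H$.

Finally, let $z=(1,-1/\sigma,\dots,-1/\sigma)$. The Gaussian vector $Hz=\theta-\sigma^{-1}\sum_i\xi_i$ is uncorrelated with every $w_i$, so it is independent of $W$.

### Shifts in unpredictable directions

**Lemma 1.** *Fix $f:\mathbb R^D\to[0,1]$ and $x\in\mathbb R^D$. Let $v$ be a random vector with $|v|\le2K$ on an event $A$. Suppose that $\Pr\big(A,\ |\langle v,e\rangle|>\epsilon^4/(8K)\big)\le q$ for every unit vector $e$. Then*
$$\Pr\big(A,\ |\tilde f(x+v)-\tilde f(x)|>\epsilon\big)\le\Gamma q,\qquad\text{where }\Gamma=4\epsilon^{-2}e^{4K^2/\epsilon^2}.$$

*Proof.* Let $A'$ be the part of $A$ where the difference exceeds $\epsilon$, and suppose $\Pr(A')>0$. Draw $v,v'$ independently from the law of $v$ given $A'$. The $\chi^2$ divergence of the mixture of the laws $\mathcal N(x+v,\epsilon^2I)$ from $\mathcal N(x,\epsilon^2I)$ equals $\mathbb Ee^{\langle v,v'\rangle/\epsilon^2}-1$. The means of $f$ under these two laws differ by more than $\epsilon$, so Cauchy–Schwarz shows that the divergence is at least $\epsilon^2$.

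Conditioning on $v'$ shows that $\langle v,v'\rangle\le\epsilon^4/4$ except with probability $q/\Pr(A')$. Therefore
$$\epsilon^2\le\epsilon^2/2+e^{4K^2/\epsilon^2}q/\Pr(A'),$$
and $\Pr(A')\le\Gamma q/2$. Differences below $-\epsilon$ are handled in the same way. ∎

### Certified predictions survive sparse moves

**Lemma 2.** *Fix $y$. Let $X=g+y\beta\theta$, where $g\sim\mathcal N(0,\tau^2I)$ is independent of $H$. For $D$ large, with probability at least $1-2\epsilon$,*
$$U_y(X)\le G_y(X+\Xi t)+2\epsilon$$
*for all $t\in\mathbb R^n$ with $|t|\le K$ and at most $m$ nonzero entries. This holds for methods of any size, finite or not.*

*Proof.* For a set $T$ of at most $m$ clients, let $f_T(x)$ indicate that $h_{W'}(x)=y$ for all $W'$ that agree with $W$ outside $T$. Then $U_y\le\tilde f_T\le G_y$ pointwise, and $f_T$ depends only on $(w_i)_{i\notin T}$.

Condition on $\theta$, $g$, and $(\xi_i)_{i\notin T}$. This fixes $f_T$ and $X$. For a fixed $t$ supported on $T$, we still have $\Xi t\sim\mathcal N(0,|t|^2I/D)$. So Lemma 1 applies to $v=\Xi t$, with $A=\{\|H\|\le2\}$ and
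$$q=2\exp\big(-D\epsilon^8/(128K^4)\big).$$

Take a union bound over $T$ and over an $(\epsilon^2/2)$-net of the ball of radius $K$ in $\mathbb R^T$. The failure probability is at most $2^n(5K/\epsilon^2)^n\Gamma q$, which is at most $\epsilon$ for $D$ large. On $A$, passing from the net to the whole ball costs another $\epsilon$, by the Lipschitz bound. Hence
$$U_y(X)\le\tilde f_T(X)\le\tilde f_T(X+\Xi t)+2\epsilon\le G_y(X+\Xi t)+2\epsilon.\qquad∎$$

### A small predictor responds only to a projection

**Lemma 3.** *Consider a method of size $B$, and let $g\sim\mathcal N(0,\tau^2I)$ be independent of $H$. For $D$ large, there is an orthogonal projection $P=P(H)$ such that each of the following holds with probability at least $1-2\epsilon$:*

*(a) $|G_y(g+Ht)-G_y(g+PHt)|\le4\epsilon$ for both labels $y$ and all $t\in\mathbb R^{n+1}$ with $|t|\le K$;*

*(b) $|PHz|\le\epsilon$;*

*(c) $\frac1n\sum_i|P\xi_i|^2\le\rho^2+7\epsilon$.*

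*Proof.* Set $\eta=\epsilon^4/(8K^2)$ and $r=\lceil4(n+1)/\eta^2\rceil$. Define $q$ by
$$(r+1)(5K/\epsilon^2)^{n+1+r}\,\Gamma q=\epsilon.$$

For each predictor $h$ we build a tree. Its nodes are pairs $(A,P)$ of an event and a fixed projection. The root is $(\{h_W=h,\ \|H\|\le2\},0)$, and we omit roots of probability zero.

At a node $(A,P)$, start with $A^\circ=A$. Whenever some unit vector $e\in\ker P$ satisfies
$$\Pr\big(A^\circ\cap\{|H^\top e|>\eta\}\big)\ge q\Pr(A),$$
create a child with this event and the projection $P+ee^\top$, and remove the event from $A^\circ$. Repeat until no such $e$ exists, and then process the children.

A node has at most $1/q$ children. On a node of depth $j$, the vectors $e$ along its path are orthonormal, so $j\eta^2\le\|H\|_F^2\le4(n+1)$. Thus all depths and ranks are at most $r$, and each tree has at most $M=(r+1)q^{-r}$ nodes. Both $r$ and $\log M$ are bounded by polynomials in $n,K,1/\epsilon$.

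Nodes of equal depth have disjoint events, so the sum of $\Pr(A)$ over all nodes of all trees is at most $r+1$. The final sets $A^\circ$ partition $\{\|H\|\le2\}$ up to a null set. Let $P(H)$ be the projection of the node with $H\in A^\circ$, and let it be zero if there is no such node.

*(a)* Condition on $g$. Fix a node, a vector $t$ with $|t|\le K$, and a vector $b$ in the range of the node's projection $P$ with $|b|\le2K$. On this node, $G_+$ is a fixed smoothing.

Put $v=(I-P)Ht$. For a unit vector $e$, we have $|\langle v,e\rangle|\le K|H^\top(I-P)e|$. By the stopping rule,
$$\Pr\big(A^\circ,\ |\langle v,e\rangle|>K\eta\big)\le q\Pr(A).$$
Lemma 1 now gives
$$\Pr\big(A^\circ,\ |G_+(g+b+v)-G_+(g+b)|>\epsilon\big)\le\Gamma q\Pr(A).$$
Sum this over an $(\epsilon^2/2)$-net for $t$, an $\epsilon^2$-net for $b$, and all nodes. By the choice of $q$, the total is at most $\epsilon$.

Outside this exceptional event, take any $t$ with $|t|\le K$, and approximate $t$ and $b=PHt$ by net points. This changes $G_+(g+b+v)$ by at most $2\epsilon$ and $G_+(g+b)$ by at most $\epsilon$. This proves (a) for $G_+$, and hence for $G_-=1-G_+$.

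*(b)* Given $W$, the tree is fixed, and $Hz\sim\mathcal N(0,|z|^2I/D)$. Take a union bound over orthonormal bases of the ranges of its projections. The failure probability is at most $2Mr\exp\big(-D\epsilon^2/(2r|z|^2)\big)$, which is at most $\epsilon$ for $D$ large.

*(c)* For a fixed projection of rank $r$, let $V=\|P\Xi\|_F^2/\|\Xi\|_F^2$. This is the squared length of the projection of a uniform unit vector in $\mathbb R^{nD}$ onto $nr$ dimensions. By Lemma 2.2 of Dasgupta and Gupta (2003), for $r/D<u<1$,
$$\Pr(V\ge u)\le\Big(\frac{uD}r\Big)^{nr/2}\Big(\frac{(1-u)D}{D-r}\Big)^{n(D-r)/2}\le(eD)^{nr/2}(1-u)^{n(D-r)/2}.$$
The bound also holds for smaller ranks, by enlarging the range.

Take $u=\rho^2+\epsilon$. If $u\ge1$, then $V\le u$ trivially. Otherwise $1-\rho^2>\epsilon$ and $1-u\le(1-\rho^2)e^{-\epsilon}$. Recall that $(1-\rho^2)^{nD/2}=2^{-B}$. A union bound over the at most $2^BM$ projections shows that $V\le u$ for all of them, except with probability
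$$M(eD/\epsilon)^{nr/2}e^{-\epsilon n(D-r)/2}.$$
This is at most $\epsilon$ for $D$ large. When also $\|H\|\le1+\epsilon$, we get
$$\frac1n\sum_i|P\xi_i|^2\le(1+\epsilon)^2u\le\rho^2+7\epsilon.\qquad∎$$

### Shifting a Gaussian with few jumps

**Lemma 4.** *Let $\nu_1,\dots,\nu_n$ be the columns of a matrix of operator norm at most $\Lambda$. Put $p_i=2\Phi(|\nu_i|/2)-1$ and $\ell=\sum_ip_i$. There are jointly distributed $Z_0\sim\mathcal N(0,I)$ and $s\in[0,\infty)^n$ such that*
$$Z_0+\sum_is_i\nu_i\sim\mathcal N\Big(\sum_i\nu_i,\ I\Big),\qquad\mathbb E\sum_is_i\le n,$$
*and the number $S$ of nonzero $s_i$ satisfies $\mathbb ES=\ell$ and $\mathbb E|S-\ell|\le\sqrt\ell+2\Lambda\sqrt n$.*

*Proof.* Process the indices in an independent uniformly random order $\pi$. At step $j$, let $i=\pi(j)$, and *jump* with probability $\psi_i(Z_{j-1})$, where
$$\psi_i(x)=\big(1-e^{\langle\nu_i,x\rangle-|\nu_i|^2/2}\big)_+.$$
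A jump redraws the coordinate of $Z_{j-1}$ along $\nu_i/|\nu_i|$ from the density proportional to $(\Phi'(u-|\nu_i|)-\Phi'(u))_+$. Write the displacement as $s_i\nu_i$, with $s_i=0$ if there is no jump. Set $Z_j=Z_{j-1}+(s_i-1)\nu_i$.

In that coordinate, this step is the maximal coupling of $\mathcal N(0,1)$ and $\mathcal N(|\nu_i|,1)$. By induction, each $Z_j$ is $\mathcal N(0,I)$ given $\pi$, and index $i$ jumps with probability $p_i$. A jump goes from below $|\nu_i|/2$ to above it, so $s_i>0$ exactly when a jump occurs. Comparing means gives $\mathbb Es_i=1$ when $\nu_i\ne0$. Since $Z_0+\sum_is_i\nu_i=Z_n+\sum_i\nu_i$, only the deviation bound remains.

Let $Y_j$ be the indicator of a jump at step $j$, minus $p_{\pi(j)}$. Then $S-\ell=\sum_jY_j$. Let $I_j$ be the set of $n-j+1$ indices not used before step $j$. The expectation of $Y_j$ given $Z_0$ and the first $j-1$ steps is
$$\bar Y_j=\frac1{|I_j|}\sum_{i\in I_j}\big(\psi_i(Z_{j-1})-p_i\big).$$

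Almost everywhere, $\nabla\psi_i$ is $\nu_i$ times a number in $[-1,0]$. So, given $I_j$, the variable $\bar Y_j$ is a centered $(\Lambda/\sqrt{|I_j|})$-Lipschitz function of a standard Gaussian vector. The Gaussian Poincaré inequality gives $\mathbb E|\bar Y_j|\le\Lambda/\sqrt{n-j+1}$. These bounds sum to at most $2\Lambda\sqrt n$.

The martingale $\sum_j(Y_j-\bar Y_j)$ has second moment at most $\sum_j\mathbb EY_j^2\le\ell$. Adding the two bounds completes the proof. ∎

### Completing the proof

Take $K=1+\beta+2\beta n/(\sigma\epsilon)$, and let $P$ be given by Lemma 3. Call $H$ *typical* if $\|H\|\le1+\epsilon$ and parts (b) and (c) of that lemma hold. This has probability $1-O(\epsilon)$.

Given $H$, apply Lemma 4 to $\nu_i=2aP\xi_i/(\sigma\tau)$. Put $g_-=\tau Z_0$ and $t=2as/\sigma$. Since $\sigma^{-1}\sum_iP\xi_i=P\theta-PHz$,
$$g_--\beta P\theta+P\Xi t\ \sim\ \mathcal N\big((2a-\beta)P\theta-2aPHz,\ \tau^2I\big).$$
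Couple this vector maximally with $g_++\beta P\theta$, where $g_+\sim\mathcal N(0,\tau^2I)$. For typical $H$, the two means are at distance at most $2(\beta-a)+4\beta\epsilon$. Hence
$$g_--\beta P\theta+P\Xi t=g_++\beta P\theta\tag{5}$$
with conditional probability at least $2\Phi(a-\beta)-O(\beta\epsilon)$.

Each of $g_+$ and $g_-$ is, on its own, independent of $H$. So Lemmas 2 and 3(a) apply to both. Let $E$ be the event that their conclusions hold, $H$ is typical, (5) holds, $S\le2m$, and $\sum_is_i\le n/\epsilon$. Using Markov's inequality for the last condition,
$$\Pr(E)\ge2\Phi(a-\beta)-\Pr(S>2m,\ H\text{ typical})-O\big((1+\beta)\epsilon\big).$$

On $E$, write $t=t^++t^-$, where the two parts have disjoint supports of size at most $m$. By (5), the point $x^*=g_y+yP(\beta\theta-\Xi t^y)$ is the same for both labels $y$. Lemmas 2 and 3(a) give
$$U_y(g_y+y\beta\theta)\le G_y\big(g_y+y(\beta\theta-\Xi t^y)\big)+2\epsilon\le G_y(x^*)+6\epsilon.$$
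The sum in (4) is therefore at most $1+12\epsilon$ on $E$, and it is at most $2$ elsewhere. Thus
$$\mathrm{CA}@m\le\Phi(\beta-a)+\tfrac12\Pr(S>2m,\ H\text{ typical})+O\big((1+\beta)\epsilon\big).$$

It remains to count the jumps. For typical $H$, we may take $\Lambda=5a/(2\sigma)$. Since $\Phi$ is increasing and concave on $[0,\infty)$, Lemma 3(c) gives
$$\ell\le n\left(2\Phi\Big(\frac{a\sqrt{\rho^2+7\epsilon}}{\sigma\tau}\Big)-1\right)\le\lambda+\epsilon',\qquad\epsilon'=O(n\beta\sqrt\epsilon/\sigma).$$
Apply Markov's inequality to $S$ and to $|S-\ell|$. If $\epsilon'\le\frac12$, we obtain
$$\Pr(S\ge2m+1\mid H)\le\min\left\{\frac\lambda{2m},\ \frac{\sqrt\lambda+5a\sqrt n/\sigma}{2m-\lambda}\right\}+2\sqrt{\epsilon'}.$$
Choose $1/\epsilon$ to be a sufficiently large polynomial in $n,\beta,1/\sigma,1/\delta$. Then the error terms sum to at most $\delta$, and both $K$ and the required $D$ are polynomial in these quantities. ∎

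## C Proof of Theorem 3

**Part (a), lower bound.** Apply Theorem 2 with $a=\beta$ and $\delta=(p-\frac12)/2$. Since $\rho^2\le(2\ln2)B/(nD)$ and $2\Phi(u)-1\le u\sqrt{2/\pi}$,
$$\lambda\le\frac\beta\sigma\sqrt{nB/D}.$$
Either $\lambda\ge2m$, or the theorem gives $p\le\frac12+\lambda/(4m)+\delta$. In both cases $\lambda\ge(2p-1)m$. Therefore
$$B\ge(2p-1)^2\beta^{-2}\,D\sigma^2m^2/n.$$

Next, let $A_h(\theta)$ be the accuracy of a fixed predictor $h$. We have $A_h(\theta)+A_h(-\theta)=1$, so its mean is $\frac12$. It is $(\beta/2)$-Lipschitz in $\theta$, by the total variation bound for shifted Gaussians. Gaussian concentration makes it sub-Gaussian with variance proxy $\beta^2/(4D)$. Taking the maximum over $2^B$ predictors gives
$$p\le\mathbb E\max_hA_h(\theta)\le\tfrac12+\beta\sqrt{B/D}.$$
So $B\ge(p-\frac12)^2\beta^{-2}D$. Averaging the two bounds on $B$ proves the lower bound.

**Part (a), upper bound.** Choose $b\in(0,1]$ and $C\ge3/b$ such that $\Phi(\beta-b)-9/(4C^2b^2)>p$. Use the plain version of Algorithm 1 with
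$$k=\max\big\{1,\ \lfloor\min(\sigma^2,n/m^2)\rfloor\big\},\qquad\alpha=C\Big(\frac1{\sqrt N}+\frac mN\Big),\qquad\kappa^2=\alpha^2\Big(1+\frac{\sigma^2}k\Big).$$
We have $k\le\sigma^2$, $N\ge n/(2k)$, and $\sigma^2/k\le2(1+\sigma^2m^2/n)$. Hence
$$N\kappa^2\le4C^2\Big(\frac{\sigma^2}k+\frac{2\sigma^2m^2}n\Big)\le16C^2\Big(1+\frac{\sigma^2m^2}n\Big).$$
Using also $km^2\le m^2+n$, we get
$$\kappa^2\le32C^2\Big(\frac{2\sigma^2}n+\frac{\sigma^2m^2}{n^2}\Big)\le\frac12$$
when $c_0$ is small. So $\kappa$ is admissible and $J(\kappa)\le\kappa^2$. The size is at most $ND\kappa^2+N$, as required.

When $Z\ge b$, the success probability in Theorem 1 is at least $\Phi(\alpha b)\ge\frac12+\alpha b/3$. The binomial mean then exceeds $N/2+m$ by at least $(Cb/3)\sqrt N$. By Chebyshev's inequality,
$$\liminf_D\mathrm{CA}@m\ge\Phi(\beta-b)-\frac9{4C^2b^2}>p.$$

**Part (b).** Let $\rho=\sqrt{1-2^{-2R}}$ and $a^*=\sigma\Phi^{-1}(\frac12+\gamma)/\rho$.

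For the upper bound on accuracy, fix $a\in[0,\beta]$ with $a<a^*$. Then $\lambda/n$ is a constant smaller than $2\gamma$, so the minimum in Theorem 2 is $O(n^{-1/2})$. Thus $\limsup_n\limsup_DA(n,D)\le\Phi(\beta-a)$. Letting $a\to\min(\beta,a^*)$ gives (1).

For the lower bound, a constant predictor attains $\frac12$. Now fix $\rho'\in(0,\rho)$, and use the shared version of Algorithm 1 with
$$\kappa^2=\frac{(1+\sigma^2)\rho'^2}{\sigma^2+\rho'^2},\qquad\text{so that}\qquad\alpha^2=\frac{\rho'^2}{\sigma^2+\rho'^2}.$$
Then $\alpha/\sqrt{1-\alpha^2}=\rho'/\sigma$ and $(1-\kappa^2)/(1-\alpha^2)=1-\rho'^2$. In particular,
$$J(\kappa)-J(\alpha)=J(\rho')<R.$$
Since $\zeta\to0$ as $n\to\infty$, the size is below $RnD$ for large $n$ and then large $D$. By the law of large numbers, the bound in Theorem 1 tends to
$$\Pr\big[\Phi(\rho'Z/\sigma)>\tfrac12+\gamma\big]=\Phi(\beta-a^*\rho/\rho').$$
Letting $\rho'\to\rho$ completes the proof. ∎

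## D Proof of Theorem 4

Fix the seed and use the notation of Appendix B. Let $P=P(W)$ project onto the span of the linear forms. Then $G_y(x)=G_y(Px)$. Since $Hz$ is independent of $W$, we have $\mathbb E|PHz|^2\le2m|z|^2/D$.

Consider minimizing $\sum_is_i$ subject to $s\ge0$ and $P\Xi s=\sum_iP\xi_i$. The all-ones vector is feasible, and the constraint matrix has rank at most $2m$. So a basic optimal solution has at most $2m$ nonzero entries and satisfies $\sum_is_i\le n$. Write $2\beta s/\sigma=t^++t^-$, with disjoint supports of size at most $m$.

Take $g_+=g_-=g$ in (4), and let $K=1+2\beta n/\sigma$. The projections under $P$ of the two points $g+y(\beta\theta-\Xi t^y)$ differ by $2\beta PHz$. Lemma 2 and the Lipschitz bound show that, with probability at least $1-4\epsilon$,
$$U_+(g+\beta\theta)+U_-(g-\beta\theta)\le1+4\epsilon+2\beta|PHz|/\epsilon.$$
Therefore
$$\mathrm{CA}@m\le\frac12+4\epsilon+\frac{\beta|z|}\epsilon\sqrt{\frac{2m}D}.$$
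Taking $\epsilon=\delta/20$ and $D$ polynomially large proves the first claim.

For the second claim, take a majority vote among the unquantized averages $v_j$ of $2m+1$ disjoint subsamples of size $k=\lfloor n/(2m+1)\rfloor$. The prediction is certified whenever all votes are correct. As $D\to\infty$, the margins $y\langle v_j,x\rangle$ converge jointly in law to $Z+\sigma Z_j/\sqrt k$. As $n\to\infty$, the probability that all of them are positive tends to $\Phi(\beta)$, which is also the limiting Bayes accuracy. ∎
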